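\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}

\title{Ranking Items from Threshold Ratings:\\
A Short Proof by Counting Odd Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Binary ratings from $m$ users with random thresholds determine the order of $n$ items only partially.
Villemaud, Sankagiri and Grossglauser measure the remaining uncertainty by the largest Spearman footrule distance between two rankings compatible with the ratings.
They estimate its expectation when $m$ is linear or superlinear in $n$, and conclude that a near-perfect ranking takes on the order of $n^2$ users.
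We prove both of their theorems with one short argument.
The largest distance is exactly twice the number of unseparated pairs of items whose true ranks have opposite parity.
Its expectation is therefore a double integral of a nonnegative function, and the limit follows from Fatou's lemma and the Cauchy--Schwarz inequality.
The proof needs neither bounded nor Lipschitz densities.
It also gives the exact constant in the linear regime, where the original theorem gives an interval.
\end{abstract}

\section{Introduction}

Platforms often have to order items using only likes and dislikes.
How precise can the order be, given the number of users?
\citet{villemaud} study this question in a model where each of $n$ items has a random score, each of $m$ users has a random threshold, and a user likes the items that score above their threshold.
The thresholds cut the items into bins, and the ratings say nothing about the order inside a bin.
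This uncertainty is measured by the Maximum Spearman Footrule (MSF), denoted $F$.

Their two main theorems estimate $\E[F]$ in terms of $\Delta=\int f_X^2/f_Y$, where $f_X$ and $f_Y$ are the densities of the scores and thresholds.
If $m\sim rn$, then $\E[F]$ is within $rn/2+o(n)$ of $n(1/2+\Delta/r)$.
If $m\sim rn^\gamma$ with $\gamma>1$, then $\E[F]\sim (2/r)\Delta n^{2-\gamma}$.
The only earlier proof we know is theirs.
It starts from
\begin{equation}\label{eq:old}
\E[F]=\frac{m+1}{2}\Big(\E[B^2]-\mathbb{P}(B\text{ is odd})\Big),
\end{equation}
where $B$ is the number of items in a random bin.
In the superlinear regime the two terms cancel to first order, so each must be expanded to second order.
These expansions take up most of the proof.

We avoid the cancellation by counting pairs of items.
The MSF is twice the number of pairs that have no threshold and an even number of other items between them.
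Given the two scores, these two conditions are independent and have explicit probabilities.
This yields an exact formula for $\E[F]$, and a single passage to the limit covers both regimes.
The distribution of the bins never has to be computed.

\paragraph{Structure of the paper}
Section~\ref{sec:model} sets up the model.
Section~\ref{sec:msf} states the theorems and derives them from three lemmas, which are proved in Appendix~\ref{app:proofs}.
Section~\ref{sec:discussion} compares the argument with earlier work.

\section{Model and Problem}
\label{sec:model}

\subsection{Model and Definitions}

The scores $X_1,\dots,X_n$ have density $f_X$ on $[0,1]$, the thresholds $Y_1,\dots,Y_m$ have density $f_Y$ on $[0,1]$, and all these variables are independent.
They are almost surely distinct.
User $u$ likes item $i$ when $X_i>Y_u$.
The \emph{true rank} of an item is its position in the increasing order of the scores.

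We assume that $f_X$ and $f_Y$ are continuous on $(0,1)$ and that $f_Y>0$ there.
This is weaker than the assumption of \citet{villemaud}, whose densities are both bounded, Lipschitz and positive on $(0,1)$.

\begin{definition}
\textbf{Bins and Compatible Rankings.}
The thresholds cut $[0,1]$ into $m+1$ intervals.
A \textbf{bin} is the set of items whose scores lie in one of these intervals.
A ranking, that is, a permutation $\sigma$ of $\{1,\dots,n\}$, is \textbf{compatible} if $\sigma(i)<\sigma(j)$ whenever $X_i<Y_u<X_j$ for some $u$.
\end{definition}

\subsection{The Error of a Partial Ranking}

\begin{definition}
\textbf{Maximum Spearman Footrule.}
$$
F\triangleq\max_{\sigma,\sigma'\ \mathrm{compatible}}\ \sum_{i=1}^n|\sigma(i)-\sigma'(i)|.
$$
\end{definition}

The problem is to estimate $\E[F]$ as $n\to\infty$, with $m=m(n)$ and the densities fixed.
We do so by counting the following objects.

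\begin{definition}
\textbf{Odd Pairs.}
An unordered pair of items is an \textbf{odd pair} if the two items share a bin and their true ranks differ by an odd number.
Equivalently, the open interval between their scores contains no threshold and an even number of scores.
\end{definition}

\section{Expected Maximum Spearman Footrule}
\label{sec:msf}

\subsection{Main Theorems}

Let $Y$ have density $f_Y$, and define the quadratic divergence
$$
\Delta\triangleq\E\left[\frac{f_X(Y)^2}{f_Y(Y)^2}\right]=\int_0^1\frac{f_X(y)^2}{f_Y(y)}\,dy\ \in(0,\infty].
$$
Limits are taken in $[0,\infty]$.

\begin{theorem}
\label{thm:linear}
Suppose that $m\sim rn$ for some $r>0$. Then
$$
\frac{\E[F]}{n}\longrightarrow\frac12+\frac{\Delta}{r}-\frac{r}{2}\,\kappa,
\qquad\text{where}\quad
\kappa\triangleq\E\left[\frac{f_X(Y)}{rf_Y(Y)+2f_X(Y)}\right]\in\left(0,\frac12\right).
$$
In particular, if $\Delta<\infty$, then
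$$
\left|\E[F]-n\left(\frac12+\frac{\Delta}{r}\right)\right|\le\frac r4\,n+o(n).
$$
\end{theorem}

\begin{theorem}
\label{thm:super}
Suppose that $m/n\to\infty$. Then $(m/n^2)\,\E[F]\to2\Delta$.
In particular, if $\Delta<\infty$ and $m\sim rn^\gamma$ for some $r>0$ and $\gamma>1$, then
$$
\E[F]\sim\frac2r\,n^{2-\gamma}\,\Delta.
$$
\end{theorem}

\paragraph{Interpretation of the theorems}
The last display of each theorem is the theorem with the same number in \citet{villemaud}, with $r/2$ improved to $r/4$ in the first.
Their simulations in the linear regime show $\E[F]$ falling below $n(1/2+\Delta/r)$ by an amount proportional to $n$.
Theorem~\ref{thm:linear} identifies this gap as $r\kappa n/2+o(n)$.
For example, $f_X=f_Y$ gives $\E[F]/n\to 1/r+1/(r+2)$.

\paragraph{Influence of the distributions}
The theorems allow $f_Y$ to vanish at the endpoints.
In that case, the score density obtained by rescaling the thresholds to be uniform need not be Lipschitz, even if $f_X$ and $f_Y$ are.
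This happens for the $\mathrm{Beta}(2,3)$ scores and $\mathrm{Beta}(2,2)$ thresholds of the original experiments.
The proof below uses only the continuity of the rescaled density on $(0,1)$.

\subsection{Proof of Theorems}

As in \citet{villemaud}, we first make the thresholds uniform.
The distribution function $G$ of $Y$ is an increasing $C^1$ diffeomorphism of $(0,1)$.
Applying it to all scores and thresholds preserves their order, and hence $F$.
The new thresholds are uniform, and the new scores have density $h=(f_X/f_Y)\circ G^{-1}$, which is continuous on $(0,1)$.
We work with these variables from now on, and set $h=0$ outside $(0,1)$.
The substitution $x=G(y)$ gives
\begin{equation}\label{eq:rescale}
\int_0^1h=1,\qquad \int_0^1h^2=\Delta,\qquad \int_0^1\frac{h}{r+2h}=\kappa.
\end{equation}

The first lemma is deterministic.

\begin{lemma}
\label{lem:pairs}
$F$ is twice the number of odd pairs.
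\end{lemma}

Conditioning on the two scores of a pair then gives the expectation exactly.

\begin{lemma}
\label{lem:exact}
For all $n\ge2$ and $m\ge1$,
$$
\E[F]=n(n-1)\iint_{0<x<y<1}h(x)h(y)\,\big(1-(y-x)\big)^m
\left[1+\Big(1-2\int_x^yh\Big)^{n-2}\right]dx\,dy.
$$
\end{lemma}

The substitution $y=x+s/m$ gives the limit.

\begin{lemma}
\label{lem:limit}
If $n\to\infty$ and $n/m\to\lambda\in[0,\infty)$, then
$$
\frac{m}{n(n-1)}\,\E[F]\longrightarrow L\triangleq\int_0^1\left(h^2+\frac{h^2}{1+2\lambda h}\right).
$$
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:linear} and \ref{thm:super}]
Theorem~\ref{thm:super} is Lemma~\ref{lem:limit} with $\lambda=0$.
For Theorem~\ref{thm:linear}, take $\lambda=1/r$ and use \eqref{eq:rescale}:
$$
\frac{\E[F]}{n}\longrightarrow\frac Lr
=\frac\Delta r+\int_0^1\frac{h^2}{r+2h}
=\frac\Delta r+\int_0^1\left(\frac h2-\frac r2\cdot\frac{h}{r+2h}\right)
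=\frac\Delta r+\frac12-\frac r2\,\kappa.
$$
Finally, $0<\kappa<1/2$ because $0\le h/(r+2h)<1/2$ and $h$ is a probability density.
\end{proof}

\section{Discussion and Related Work}
\label{sec:discussion}

The model, the MSF and the original theorems are due to \citet{villemaud}.
Our numbering and comparisons refer to the October 2025 preprint of their paper.
We keep three elementary steps from their proof: rescaling by $G$, maximizing the footrule bin by bin, and the formula for the parity of a binomial variable.
Their expansion of \eqref{eq:old} also requires a high-probability bound on the longest bin, the conditional law and moments of the length of a bin given its left endpoint, a chain of five approximations for the parity term, and Stirling estimates for the remainders of binomial expansions.
Lemmas~\ref{lem:exact} and~\ref{lem:limit} replace all of these.

The other ingredients are classical.
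The largest footrule distance between two orders of $b$ items is $\lfloor b^2/2\rfloor$ \citep{diaconis}, and it is folklore that half of this number counts the pairs of opposite parity in $\{1,\dots,b\}$.
Lemma~\ref{lem:pairs} combines these two facts, and we prove it directly.
Applying Fatou's lemma twice is the standard way to prove the convergence theorems of \citet{scheffe} and \citet{pratt}.
Our contribution is to use the pair count to obtain an exact formula for $\E[F]$ to which this standard argument applies.

The bin sizes have a long history in two-sample testing, where they are called spacing-frequencies \citep{holst}.
For proportional sample sizes, \citet{blum} found their limiting empirical distribution, a mixture of geometric laws, and \citet{blumenthal} proved that their sum of squares is asymptotically normal under a class of alternatives.
The constant in Theorem~\ref{thm:linear} is the one that this geometric mixture suggests, although our proof uses none of these results.
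Pairs of items sharing a bin also appear in \citet{shan}, where the platform chooses the thresholds to optimize a pairwise measure of accuracy.

\paragraph{Main takeaways}
The MSF counts pairs of items.
When $\Delta$ is finite and $m$ is at least of order $n$, each of the $\binom n2$ pairs contributes with probability of order $1/m$.
This explains why a bounded expected MSF takes a quadratic number of users.

\paragraph{Limitations}
The argument gives no rate of convergence.
It concerns the uncertainty left by $m$ users, and does not address the query complexity of the threshold binary search algorithm of \citet{villemaud}.

\appendix

\section{Proofs of the Lemmas}
\label{app:proofs}

\subsection{Expressing the MSF as a Count of Pairs}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
A ranking is compatible exactly when it permutes the true ranks within each bin.
The maximum defining $F$ can therefore be taken separately in each bin.
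Consider a bin of $b$ items.
Its true ranks are consecutive, so we may shift them to $1,\dots,b$.
With $c=(b+1)/2$ and $i$ ranging over the bin,
$$
\sum_i|\sigma(i)-\sigma'(i)|
\le\sum_i\big(|\sigma(i)-c|+|\sigma'(i)-c|\big)
=\sum_{j=1}^b|b+1-2j|
=2\sum_{\substack{1\le d<b\\ d\text{ odd}}}(b-d),
$$
with equality when $\sigma'=b+1-\sigma$.
Exactly $b-d$ pairs in the bin have true ranks that differ by $d$, so the last sum counts the odd pairs of the bin.
\end{proof}

\subsection{Computing the Expectation}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
By Lemma~\ref{lem:pairs} and symmetry,
$$
\E[F]=2n(n-1)\,\mathbb{P}\big(X_1<X_2\text{ and }\{1,2\}\text{ is an odd pair}\big).
$$
Condition on $X_1=x$ and $X_2=y$, with $x<y$.
The interval $(x,y)$ contains no threshold with probability $(1-(y-x))^m$.
The number $N$ of scores in this interval is independent of the thresholds, and is binomial with parameters $n-2$ and $p=\int_x^yh$.
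It is even with probability
$$
\frac{1+\E[(-1)^N]}{2}=\frac{1+(1-2p)^{n-2}}{2}.
$$
Multiplying the two probabilities and integrating against $h(x)h(y)$ gives the formula.
\end{proof}

\subsection{Computing the Limit}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Put $y=x+s/m$ in Lemma~\ref{lem:exact}.
This gives $\frac{m}{n(n-1)}\E[F]=\iint w_na_n$, where double integrals run over $(x,s)\in(0,1)\times(0,\infty)$ and
$$
w_n=h(x)\,h\Big(x+\frac sm\Big)\Big(1-\frac sm\Big)_+^m\ge0,
\qquad
a_n=1+\Big(1-2\int_x^{x+s/m}h\Big)^{n-2}\in[0,2].
$$
Here $t_+=\max(t,0)$.
Since $m\to\infty$ and $h$ is continuous at $x$, we have $m\int_x^{x+s/m}h\to sh(x)$, and pointwise
$$
w_n\to w\triangleq h(x)^2e^{-s},
\qquad
a_n\to a\triangleq1+e^{-2\lambda sh(x)}.
$$
Integrating in $s$ shows that $\iint w=\Delta$ and $\iint wa=L$.
Fatou's lemma gives $\liminf\iint w_na_n\ge L$.
As $L\ge\Delta$, this settles the case $\Delta=\infty$.

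Now let $\Delta<\infty$.
By Cauchy--Schwarz, $\int_0^1h(x)h(x+s/m)\,dx\le\Delta$ for every $s$.
Together with $(1-s/m)_+^m\le e^{-s}$, this gives $\iint w_n\le\Delta$.
Fatou's lemma, applied to $w_n(2-a_n)\ge0$, then yields
\[
\limsup\iint w_na_n
\le2\Delta-\liminf\iint w_n(2-a_n)
\le2\Delta-\iint w(2-a)=L.\qedhere
\]
\end{proof}

\end{document}
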